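# Herd Behaviors under Random Broadcasts: A Sharp Age-of-Information Threshold for Network SIS Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

People adjust their social activity when reports on an epidemic are published, and they do so together. We ask how fresh these reports must be for the herd to settle. We study a supercritical mean-field SIS epidemic on a finite connected network. Truthful broadcasts arrive as a renewal process, and after each one all players choose a myopic best response from an interval of activity levels, using the payoff of Liu, Zhao and Zhu.

Suppose that the network is undirected and that a gap between broadcasts is shorter than the median infectious period with positive probability. We prove that if the mean age of the latest broadcast is at most the mean infectious period, then the epidemic converges almost surely to the unique endemic Nash equilibrium from every nonzero initial state.

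The constant in this rule cannot be improved. For any larger mean age and any degree distribution, there are parameters and a broadcast law under which the degree-based model has infinitely many waves almost surely. When all players have the same relative cost of inactivity, at most $2/3$, we find the exact critical mean age, in the worst case over broadcast laws and the remaining parameters. We also treat Poisson broadcasts and delayed reports on directed networks.

## 1 Introduction

During the COVID-19 pandemic, public reports of case numbers changed the behavior of many people at once. An alarming report was followed by a period of caution, and a reassuring one by a return to normal life. Since each reaction shaped the next report, it is natural to ask whether this loop settles down or produces waves of its own.

Liu, Zhao and Zhu [1] proposed a game that captures the loop. Players on a network trade the cost of inactivity against the risk of infection, and they revise their strategies at broadcasts that arrive as a Poisson process. The analysis in [1] passes to a deterministic mean dynamic. Its simulations suggest that accurate but outdated reports still lead to equilibrium, and its second wave is obtained by changing the behavior by hand.

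A broadcast is common to all players, however, so the randomness of its timing does not average out in a large population. In this paper, we keep this randomness and study the resulting nonlinear process. We use the payoff of [1] on an interval of strategies, and every player best-responds to the latest report. We assume throughout that the epidemic is supercritical when no infection is reported.

Let $T$ be the gap between broadcasts and $1/\gamma$ the mean infectious period. The quantity that governs convergence is the *mean age of information*

$$\alpha=\frac{\mathbb E[T^2]}{2\,\mathbb E[T]},$$

the long-run average of the time elapsed since the latest broadcast.

Our main result, Theorem 2, concerns undirected networks and gap laws with $\mathbb P(\gamma T<\ln 2)>0$. It states that

$$\gamma\alpha\le 1$$

guarantees almost sure convergence to the endemic Nash equilibrium from every nonzero initial state. The condition does not involve the network, the contagion rate or the payoffs. It also applies to every response rule whose elasticity with respect to reported prevalence lies in $[-1,0]$.

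For best responses with a common relative cost of inactivity $|r|\le 2/3$, the condition can be relaxed to

$$\gamma\alpha<a(z):=\frac1{2z}\ln\frac{1+z}{1-z},\qquad z=\frac1{\sqrt{1-|r|}}-1 .$$

Theorem 3 shows that this bound is exact. Suppose that equilibrium strategies are interior. Then for each $\alpha>a(z)/\gamma$, some gamma law of mean age $\alpha$ destabilizes the equilibrium on every network. On degree-based networks, the same law produces infinitely many waves almost surely. Since $a(z)\to1$ as $r\to0$, the constant $1$ is optimal.

Two further results address the timing models of [1].

- Poisson broadcasts of rate $\tau\ge\gamma$ give convergence on directed networks too. On degree-based networks with a common $|r|<3/4$ and interior equilibrium strategies, we find the exact critical Poisson rate. It tends to $0.3725\ldots\gamma$ as $r\to0$ (Theorem 4).
- Delays bounded by a constant below $(\ln2)/\gamma$ never prevent convergence. For best responses with $|r|>3/4$, neither do longer delays, provided that every report is eventually replaced by newer ones (Theorem 1).

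The main difficulty is that some populations react to the reports while others sit at an end of their strategy interval. The feedback then does not commute with the contagion dynamics, and the system does not split into modes. We build a Lyapunov function from the gap law and reduce its decrease to an inequality on a single link.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves convergence. Section 5 treats waves and Poisson broadcasts, and Section 6 concludes.

## 2 Related Work

The network SIS model goes back to Lajmanovich and Yorke [2], and its degree-based form to Pastor-Satorras and Vespignani [3]. We take the payoff and the broadcast mechanism from [1], but use none of its theorems.

Most game-theoretic analyses let the players observe the epidemic continuously. Xu [4] proves convergence of best responses in a link formation game with homogeneous agents. Replicator and logit learning in a homogeneous population are analyzed in [5] and [6]. Satapathi and Hota [7] prove existence and uniqueness of the equilibrium of a degree-based protection game under time-scale separation, and observe convergence numerically.

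It is known that outdated information can cause oscillations. This was shown by d'Onofrio and Manfredi [8] for an SIR model with memory. The closest work in spirit is that of Arthur et al. [9], who find cycles and complex dynamics in a homogeneous SIS model with utility-driven contacts and delayed information. Responses to filtered observations on networks are studied in [10]. We know of no earlier sharp condition on random reporting times that holds uniformly over networks.

Age of information is a standard measure in communication networks; see Yates [11]. For a given linear system under renewal sampling, mean-square stability has exact spectral tests [12]. Those tests depend on the full system and the full gap law, whereas our condition uses a single moment ratio.

Three of our tools are standard: stochastic Lyapunov functions [13], the passage from local to global convergence through accessibility, as in Benaïm and Strickler [14], and a small-gain argument in the style of Angeli and Sontag [15].

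## 3 Problem setting

### 3.1 The general framework

Consider $n$ populations, and let $I_i\in[0,1]$ be the infected fraction of population $i$. Contacts are described by an irreducible row-stochastic matrix $W$. A link of population $i$ leads to an infected player with probability $\Theta_i=(WI)_i$.

We call the network *undirected* if $\nu_iW_{ij}=\nu_jW_{ji}$ for some positive vector $\nu$. This covers every connected undirected weighted graph. It also covers the *degree-based* network of [1], where population $j$ has degree $d_j$ and mass $m_j>0$, and $W_{ij}=d_jm_j/\sum_l d_lm_l$. In that case all the $\Theta_i$ equal one number $\Theta$.

Let $\tilde\Theta_i(t)$ be the latest reported value of $\Theta_i$. The epidemic evolves as

$$\dot I_i=\gamma\left[-I_i+b_i(\tilde\Theta_i)(1-I_i)\Theta_i\right],\qquad I(0)\in[0,1]^n\setminus\{0\}, \tag{1}$$

where the *response* $b_i$ gives the contagion rate chosen by population $i$, in units of the recovery rate $\gamma$.

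**Definition 1.** A response $b:[0,1]\to(0,\infty)$ is *moderate* if it is continuous and nonincreasing, and $\theta b(\theta)$ is nondecreasing.

Thus doubling the reported prevalence at most halves the activity. We assume throughout that the responses are moderate, and that the spectral radius $\mathcal R_0$ of $\operatorname{diag}(b_i(0))W$ exceeds $1$. By irreducibility, every component of $I(t)$ is positive for $t>0$.

Broadcasts take place at times $t_0=0$ and $t_k=T_1+\dots+T_k$. The gaps $T_k$ are independent copies of a positive random variable $T$ with finite second moment. Reports are truthful:

$$\tilde\Theta_i(t)=\Theta_i(t_k),\qquad t_k\le t<t_{k+1}. \tag{2}$$

By the renewal-reward theorem, the time average of the age $t-t_k$ is almost surely $\alpha$. For global statements we assume that short gaps are possible:

$$\mathbb P(\gamma T<\ln2)>0. \tag{S}$$

Every exponential, gamma, Weibull or lognormal law satisfies (S).

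### 3.2 The framework under best responses

A player in population $i$ has degree $d_i>0$ and chooses an inactivity level $s\in[s_{\min},s_{\max}]\subset[0,1]$, with $s_{\min}<s_{\max}$. With contagion rate $\lambda$ per link, this choice gives $b=\lambda d_i(1-s)/\gamma$. Given a report $\theta$, the payoff of [1, Section 4.5] is

$$\mathcal F_i(s)=sr_i-(1-s)\frac{b\theta}{1+b\theta},$$

where $r_i\in(-1,0)$ is the relative reward of inactivity.

For $\theta>0$, the derivative $\mathcal F_i'(s)=r_i+1-(1+b\theta)^{-2}$ is strictly decreasing in $s$. It vanishes when $b\theta=z_i:=(1+r_i)^{-1/2}-1$. The unique best response is therefore

$$b_i(\theta)=\min\left\{\bar b_i,\ \max\{\underline b_i,\ z_i/\theta\}\right\},\qquad b_i(0)=\bar b_i, \tag{3}$$

where $\bar b_i=\lambda d_i(1-s_{\min})/\gamma$ and $\underline b_i=\lambda d_i(1-s_{\max})/\gamma$.

Put $z=\min_i z_i$. The response (3) is moderate, and $1/b_i$ is Lipschitz with constant $1/z$. For a common reward $r$, the inequality $|r|\le2/3$ implies $z<3/4$, while $|r|>3/4$ is equivalent to $z>1$.

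**Definition 2.** An *endemic equilibrium* is a nonzero state $I^*$ with

$$I_i^*=\frac{b_i(\Theta_i^*)\Theta_i^*}{1+b_i(\Theta_i^*)\Theta_i^*},\qquad \Theta^*=WI^*. \tag{4}$$

Under (3) this is a Nash equilibrium: every player best-responds to the steady state that the players' choices generate.

In all proofs we rescale time so that $\gamma=1$.

## 4 Long-term behavior

### 4.1 Equilibrium analysis

Let $\phi$ be the positive Perron vector of $\operatorname{diag}(b_i(0))W$, with $\|\phi\|_\infty=1$. Since $\mathcal R_0>1$, we can fix $\eta\in(0,1)$ such that

$$(1-\eta)\,b_i(\eta)\,(W\phi)_i\ge(1+\eta)\phi_i\qquad\text{for all } i. \tag{5}$$

**Proposition 1.** *There is exactly one endemic equilibrium, and all its components are positive.*

*Proof.* Write (4) as $I=\Phi(I)$. The map $\Phi$ is continuous and order preserving on $[0,1]^n$, and (5) gives $\Phi(\eta\phi)\ge\eta\phi$. Hence the iterates of $\eta\phi$ increase to a fixed point.

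Nonzero fixed points are positive by irreducibility. Let $I$ and $J$ be two of them, and suppose that $\kappa=\min_iJ_i/I_i<1$. The $b_i$ are nonincreasing and $x/(1+x)$ is strictly concave, so
$$J_i\ge\Phi_i(\kappa I)>\kappa\Phi_i(I)=\kappa I_i\qquad\text{for all } i.$$
This contradicts the definition of $\kappa$. Thus $J\ge I$, and by symmetry $J=I$. ∎

We normalize around the equilibrium. Put

$$u_i=\frac{I_i}{I_i^*},\quad P_{ij}=\frac{W_{ij}I_j^*}{\Theta_i^*},\quad y=Pu,\quad \tilde y_i=\frac{\tilde\Theta_i}{\Theta_i^*},\quad \beta_i=\frac{b_i(\tilde\Theta_i)}{b_i(\Theta_i^*)}.$$

Also put $c_i=b_i(\Theta_i^*)\Theta_i^*$, $\mu_i=1+c_i$ and $c_{\min}=\min_ic_i>0$. The matrix $P$ is stochastic, and (1) becomes

$$\dot u_i=-u_i+(\mu_i-c_iu_i)\,\beta_i\,y_i . \tag{6}$$

Here $\mu_i-c_iu_i\ge0$, because $I_i\le1$. Since $b_i$ is moderate, $1/\beta_i$ lies between $1$ and $\tilde y_i$. Hence

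$$1/\beta_i=1+\varepsilon_i(\tilde y_i-1),\qquad \varepsilon_i\in[0,1], \tag{7}$$

where $\varepsilon_i$ depends on the report and is taken to be $0$ if $\tilde y_i=1$. For best responses, the Lipschitz bound on $1/b_i$ gives in addition

$$z\,\varepsilon_i\le c_i. \tag{8}$$

### 4.2 Delayed reports

In this subsection we replace (2) by the more general rule $\tilde\Theta_i(t)=\Theta_i(t-\ell_i(t))$. The ages $\ell_i(t)\in[0,t]$ are measurable and satisfy $t-\ell_i(t)\to\infty$. The results hold for every absolutely continuous solution, and the network may be directed.

**Lemma 1.** *Suppose that the players best-respond. Let $\delta_\pm=\limsup_{t\to\infty}\max_i\max\{0,\pm(\tilde y_i-1)\}$. Then, for every $i$,*

$$1-\delta_+/z\le\liminf_{t\to\infty} u_i\le\limsup_{t\to\infty} u_i\le1+\delta_-/z .$$

*In particular, $z\delta_+\le\delta_-$ and $z\delta_-\le\delta_+$.*

*Proof.* Fix $\delta>\delta_-$. By (7) and (8), eventually $1/\beta_i\ge1-c_i\delta/z$. At an index attaining $U=\max_ju_j$ we have $y_i\le U$, so (6) gives
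$$\dot u_i\le-\beta_ic_i\,U\,(U-1-\delta/z).$$
The factor $\beta_ic_i$ is bounded below by a positive constant. Hence $\limsup U\le1+\delta/z$.

Similarly, fix $\delta>\delta_+$. At an index attaining $L=\min_ju_j>0$, we eventually have $\dot u_i\ge\beta_ic_iL(1-\delta/z-L)$. Hence $\liminf L\ge1-\delta/z$.

The last claim follows because $\tilde y_i(t)$ is an average of the $u_j$ at a time that tends to infinity. ∎

**Theorem 1.** *We have $I(t)\to I^*$ in each of the following cases.*

*(a) The ages satisfy $\ell_i(t)\le H$ for a constant $H$ with $\gamma H<\ln2$.*

*(b) The players best-respond and $|r_i|>3/4$ for all $i$.*

*Proof.* In case (b) we have $z>1$. Lemma 1 then gives $\delta_+=\delta_-=0$ and $u_i\to1$. We prove (a) in three steps.

*Step 1: persistence.* Extend $b_i$ by $b_i(\theta)=b_i(1)$ for $\theta>1$. Since $\dot I\ge-I$, we have $\tilde\Theta_i\le e^H\Theta_i$, and so
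$$\dot I_i\ge-I_i+(1-I_i)\,\Theta_i\,b_i(e^H\Theta_i).$$
The right side is continuous in $I$ and nondecreasing in $\Theta_i$. Choose $0<\epsilon\le\eta e^{-H}$ with $I_i(1)>\epsilon\phi_i$ for all $i$. By (5), the right side is positive whenever $I\ge\epsilon\phi$ and $I_i=\epsilon\phi_i$. Hence $I(t)\ge\epsilon\phi$ for all $t\ge1$.

*Step 2: a first bound.* Let $f_i=\beta_iy_i$. It is bounded, and bounded away from zero for $t\ge1$. By (7), it lies between $y_i(t)$ and $y_i(t)/y_i(t-\ell_i(t))$.

Equation (6) reads $\dot u_i=-u_i+(\mu_i-c_iu_i)f_i$, and its right side is nondecreasing in $f_i$. For a constant input $f$, the solution approaches $\mu_if/(1+c_if)$ at rate $1+c_if$.

Let $F=\liminf\min_if_i>0$, and suppose that $F<1$. Comparison gives $\liminf\min_iy_i>F$. The ratio $y_i(t)/y_i(t-\ell_i(t))$ is at least $e^{-H}$, so we must have $F\ge e^{-H}>1/2$. Thus $F>1/2$ in every case, and
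$$\delta_0:=\limsup_{t\to\infty}\max_i|1/f_i-1|<1.$$

*Step 3: contraction.* Suppose that $\delta_0>0$, and take $\delta\in(\delta_0,1)$. For large $t$,
$$\frac1{1+\delta}\le f_i\le\frac1{1-\delta},\qquad u_i^-:=\frac{\mu_i}{\mu_i+\delta}\le u_i\le u_i^+:=\frac{\mu_i}{\mu_i-\delta}.$$
The rates for the two extreme inputs are $k_i^\pm=(\mu_i\mp\delta)/(1\mp\delta)\ge1$. Put $\kappa=2(1-e^{-H})<1$, and note that $(1-e^{-kH})/k\le\kappa/2$ for $k\ge1$. For $0\le\ell\le H$, comparison on $[t-\ell,t]$ gives

$$\frac{u_i(t)}{u_i(t-\ell)}\le1+\Big(\frac{u_i^+}{u_i^-}-1\Big)\big(1-e^{-k_i^+H}\big)\le1+\frac{\kappa\delta}{1-\delta},$$

$$\frac{u_i(t)}{u_i(t-\ell)}\ge1-\Big(1-\frac{u_i^-}{u_i^+}\Big)\big(1-e^{-k_i^-H}\big)\ge1-\frac{\kappa\delta}{1+\delta}.$$

The same outer bounds hold for $y_i(t)/y_i(t-\ell)$, which is a weighted average of such ratios. With $\mu=1+c_{\min}$, we conclude that eventually

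$$\min\Big\{\frac{\mu}{\mu+\delta},\,1-\frac{\kappa\delta}{1+\delta}\Big\}\le f_i\le\max\Big\{\frac{\mu}{\mu-\delta},\,1+\frac{\kappa\delta}{1-\delta}\Big\}.$$

As $\delta\downarrow\delta_0$, both bounds converge to interior points of $[1/(1+\delta_0),\,1/(1-\delta_0)]$. This contradicts the definition of $\delta_0$. Hence $f_i\to1$, and so $u_i\to1$. ∎

### 4.3 From local to global convergence

We return to the random broadcasts (2). Theorem 1(a) shows that a long run of short gaps brings the herd near the equilibrium. The next lemma says that this keeps happening, whether or not the equilibrium is stable.

**Lemma 2.** *Under (S), the sequence $I(t_k)$ almost surely visits every neighborhood of $I^*$ infinitely often.*

*Proof.* We first show that it visits the compact set $\mathcal K=\{I\in[0,1]^n:\|I\|_\infty\ge\eta\}$ infinitely often. Otherwise $b_i(\tilde\Theta_i)\ge b_i(\eta)$ from some time $t'>0$ on. By (5), the function $\min\{\eta,\epsilon e^{\eta(t-t')}\}\phi$ is a subsolution of the cooperative system with constant rates $b_i(\eta)$. It starts below $I(t')$ if $\epsilon$ is small. Hence eventually $I(t)\ge\eta\phi$, so $I(t)\in\mathcal K$, a contradiction.

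Fix an open neighborhood $\mathcal U$ of $I^*$ and a point $T_0\in(0,\ln2)$ in the support of $T$. By Theorem 1(a), each state in $\mathcal K$ is carried into $\mathcal U$ by finitely many gaps of length $T_0$. By continuity, this remains true for nearby states and nearby gaps.

By compactness, there are $N$ and $p_0>0$ such that from any state of $\mathcal K$ the sequence enters $\mathcal U$ within $N$ broadcasts with probability at least $p_0$. The conditional Borel–Cantelli lemma, applied to a countable base of neighborhoods, finishes the proof. ∎

Write $x=u-\mathbf 1$, and let $X$ be the value of $x$ at a broadcast. Put
$$K=\operatorname{diag}(\mu_i)-P,\qquad D=\operatorname{diag}(\varepsilon_i).$$
The matrix $D$ is determined by $X$ and stays fixed until the next broadcast. The linear approximation of (6) is

$$\dot x^L=-Kx^L-DPX,\qquad x^L(0)=X. \tag{9}$$

No differentiability of the responses is needed here, because (7) is exact.

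**Lemma 3.** *Suppose that a positive definite quadratic form $V$ and a constant $\rho<1$ satisfy*

$$\mathbb E\,V(x^L(T))\le\rho V(X) \tag{10}$$

*for all $X$ and all matrices $D$ that can arise from (7). Then the following hold.*

*(L) Given a neighborhood of $I^*$, the probability that $I(t)$ stays in it and converges exponentially to $I^*$ tends to $1$ as $I(0)\to I^*$.*

*(G) If (S) holds, then from every nonzero initial state, almost surely*
$$\limsup_{t\to\infty}\frac1t\ln\|I(t)-I^*\|<0.$$

*Proof.* In the maximum norm, $\|e^{-Kt}\|\le e^{-c_{\min}t}$. Hence $\|x^L(t)\|\le C_0\|X\|$, where $C_0=1+1/c_{\min}$. By (6) and (7),
$$\dot x=-Kx-DPX+O(\|x\|^2+\|X\|^2)$$
near zero, uniformly in $D$.

As long as $\|x\|\le2C_0\|X\|$, variation of constants gives $\|x-x^L\|\le C_1\|X\|^2$, with $C_1$ independent of time. For small $X$ this prevents $\|x\|$ from reaching $2C_0\|X\|$. Both bounds therefore hold until the next broadcast, however late it comes.

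It follows that $V(x(T))\le V(x^L(T))+C_2\|X\|^3$. Let $X_k=x(t_k)$, and fix $\rho'\in(\rho,1)$. There is $v_0>0$, which may be taken arbitrarily small, such that
$$\mathbb E[V(X_{k+1})\mid X_k]\le\rho'V(X_k)\qquad\text{whenever } V(X_k)<v_0.$$

Let $k_*$ be the first $k$ with $V(X_k)\ge v_0$. The stopped sequence $V(X_{k\wedge k_*})$ is a supermartingale, so $\mathbb P(k_*<\infty)\le V(X_0)/v_0$. The sequence $(\rho')^{-k}V(X_k)\mathbf 1_{\{k<k_*\}}$ is a nonnegative supermartingale, so it is almost surely bounded. Since $t_k/k\to\mathbb ET$, statement (L) follows.

By (L) and Lemma 2, the conditional probability of exponential convergence given $T_1,\dots,T_k$ is at least $1/2$ for infinitely many $k$, almost surely. By Lévy's zero–one law, it converges to the indicator of that event. This proves (G). ∎

### 4.4 The age-of-information threshold

The gap law enters the main proof only through the following inequality, which is an equality for periodic broadcasts.

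**Lemma 4.** *Let $c>0$ and $G(t)=(1-e^{-ct})/c$. Then*

$$\frac{\mathbb E[G(T)^2]}{\mathbb E[G(T)]}\le G(2\alpha)=\frac{2}{c+c\coth(\alpha c)}.$$

*Proof.* The function $G(t)/t$ is decreasing. Chebyshev's association inequality, under the law of $T$ reweighted by $T$, gives
$$\frac{\mathbb E[TG(T)]}{\mathbb E[G(T)]}\le\frac{\mathbb E[T^2]}{\mathbb E[T]}=2\alpha.$$
Now apply Jensen's inequality to the increasing concave function $G$, under the law of $T$ reweighted by $G(T)$. ∎

Recall that $a(z)=\operatorname{artanh}(z)/z$, which exceeds $1$ for $0<z<1$.

**Theorem 2.** *Let the network be undirected. Suppose that either*

*(i) $\gamma\alpha\le1$, or*

*(ii) the players best-respond and $\gamma\alpha<a(\min\{z,3/4\})$.*

*Then $I^*$ is locally stable in the sense of (L). If (S) also holds, then from every nonzero initial state $I(t)$ converges to $I^*$ almost surely and exponentially fast.*

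*Proof.* Put $\zeta=\min\{c_{\min},3/4\}$ in case (i), and $\zeta=\min\{z,3/4\}$ in case (ii). By (7) and (8), in both cases

$$\alpha<a(\zeta),\qquad 0\le\varepsilon_i\le1,\qquad c_i\ge\zeta\varepsilon_i. \tag{11}$$

By Lemma 3, it suffices to prove (10) under (11).

*Step 1: a tangent line.* The function $c\mapsto c\coth(a(\zeta)c)$ is convex on $(0,\infty)$, because
$$(x\coth x)''=\frac{2(x\coth x-1)}{\sinh^2x}\ge0.$$
It equals $1$ at $c=\zeta$. Let $p+qc$ be its tangent at that point. Then $p+q\zeta=1$, and

$$q=\frac{1-(1-\zeta^2)a(\zeta)}{\zeta}=\sum_{k\ge1}\frac{2\zeta^{2k-1}}{4k^2-1}.$$

The series increases with $\zeta$. At $\zeta=3/4$ it equals $\frac43-\frac7{18}\ln7=0.5765\ldots$, which is less than $1/\sqrt3=0.5773\ldots$. Hence

$$p,q>0,\qquad p+q\zeta=1,\qquad p+q\ge1,\qquad 3q^2\le1. \tag{12}$$

Since $\alpha<a(\zeta)$, we have $c\coth(\alpha c)>p+qc$. Lemma 4 now gives

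$$\frac{\mathbb E[G(T)^2]}{\mathbb E[G(T)]}<\frac2{p+(1+q)c}\qquad\text{for every } c>0. \tag{13}$$

*Step 2: the Lyapunov function.* Let $\pi_i=\nu_iI_i^*\Theta_i^*$. The weights $\omega_{ij}=\pi_iP_{ij}=\nu_iW_{ij}I_i^*I_j^*$ are symmetric. We use the inner product $\langle x,x'\rangle=\sum_i\pi_ix_ix_i'$, with norm $|\cdot|$. The matrix $K$ is then self-adjoint and positive definite, with

$$\langle x,Kx\rangle=\frac12\sum_{i,j}\omega_{ij}\left[c_ix_i^2+c_jx_j^2+(x_i-x_j)^2\right]. \tag{14}$$

The solution of (9) is $x^L(t)=X-\Gamma_tw$, where
$$\Gamma_t=K^{-1}(\mathrm{Id}-e^{-Kt}),\qquad w=KX+DPX.$$
Define
$$\bar\Gamma=\mathbb E\,\Gamma_T,\qquad V(X)=\langle X,\bar\Gamma^{-1}X\rangle,\qquad N=p\,\mathrm{Id}+(1+q)K.$$

The matrices $\Gamma_t$, $\bar\Gamma$ and $N$ are functions of $K$. We apply (13) at each of the finitely many eigenvalues of $K$. This gives a constant $\kappa>0$, independent of $D$, such that

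$$\begin{aligned}\mathbb E\,V(x^L(T))-V(X)&=-2\langle w,X\rangle+\big\langle w,\bar\Gamma^{-1}\mathbb E[\Gamma_T^2]\,w\big\rangle\\&\le-2\Delta-\kappa|w|^2,\end{aligned} \tag{15}$$

where $\Delta=\langle w,X\rangle-\langle w,N^{-1}w\rangle$.

Next, $w_i=\mu_iX_i-(1-\varepsilon_i)(PX)_i$. Taking an index that maximizes $|X_i|$ shows that $\|w\|_\infty\ge c_{\min}\|X\|_\infty$. So (10) follows once we prove that $\Delta\ge0$.

*Step 3: reduction to one link.* Put $\xi=N^{-1}w$ and $h=\xi-X$. Since $\langle w,\xi\rangle=\langle\xi,N\xi\rangle$, we have $\Delta=\langle\xi,N\xi\rangle-\langle w,\xi+h\rangle$. Substituting $w=(K+DP)(\xi-h)$ gives

$$\Delta=p|\xi|^2+q\langle\xi,K\xi\rangle+\langle h,Kh\rangle-\langle DP(\xi-h),\xi+h\rangle.$$

We expand with (14), use $c_i\ge\zeta\varepsilon_i$, and drop the nonnegative terms $c_ih_i^2$. This yields $\Delta\ge\frac12\sum_{i,j}\omega_{ij}\Delta_{ij}$, where

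$$\begin{aligned}\Delta_{ij}={}&(p+q\zeta\varepsilon_i)\xi_i^2+(p+q\zeta\varepsilon_j)\xi_j^2+q(\xi_i-\xi_j)^2+(h_i-h_j)^2\\&-\varepsilon_i(\xi_j-h_j)(\xi_i+h_i)-\varepsilon_j(\xi_i-h_i)(\xi_j+h_j).\end{aligned}$$

We show that $\Delta_{ij}\ge0$ for arbitrary real $\xi_i,\xi_j,h_i,h_j$. With these four numbers fixed, $\Delta_{ij}$ is affine in $(\varepsilon_i,\varepsilon_j)$. It therefore suffices to check the corners of $[0,1]^2$.

At $(0,0)$, every term is nonnegative. At $(1,1)$, the identity $p+q\zeta=1$ gives
$$\Delta_{ij}=(1+q)(\xi_i-\xi_j)^2+h_i^2+h_j^2.$$
At $(1,0)$, put $\sigma=(\xi_i+h_i)/2$. Expanding both sides shows that

$$\begin{aligned}\Delta_{ij}={}&(p+q-1)\xi_j^2+(\xi_j-q\xi_i-\sigma)^2+(h_j-h_i+\sigma)^2\\&+\tfrac12(h_i-q\xi_i)^2+\tfrac12(1-3q^2)\xi_i^2,\end{aligned}$$

which is nonnegative by (12). The corner $(0,1)$ is symmetric. Hence $\Delta\ge0$. ∎

A broadcaster can apply case (i) knowing only the recovery rate and its own schedule. Individual gaps may be arbitrarily long. Since $\alpha=\frac12\big(\mathbb ET+\operatorname{Var}(T)/\mathbb ET\big)$, the condition also says how much additional frequency compensates for an irregular schedule.

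## 5 Time-dependent behavior

### 5.1 Infection waves due to stale broadcasts

We now show that the bound in Theorem 2 cannot be relaxed. We use the following hypothesis.

**(H)** The players best-respond with a common reward $r$ such that $z<1$, and $\underline b_i<1+z<\bar b_i$ for all $i$.

For any network and any $|r|<3/4$, (H) holds if $s_{\max}=1$ and $\lambda$ is large enough. Under (H), the equilibrium is $I_i^*=\Theta^*=z/(1+z)$, and every equilibrium strategy is interior. Define

$$\psi_0(t)=\frac{(1+z)e^{-zt}-1}{z},\qquad \Lambda=\mathbb E\ln|\psi_0(\gamma T)|.$$

The function $\psi_0$ decreases from $1$ to $-1/z$, and it equals $-1$ at $t=2a(z)$.

**Theorem 3.** *Assume (H), and let $T$ have a bounded density.*

*(a) Suppose that $\Lambda>0$. Then (L) fails on every network. On a degree-based network, there is a deterministic $\delta'>0$ such that every solution with $\Theta(0)\ne\Theta^*$ satisfies, almost surely,*
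$$\liminf_{t\to\infty}\Theta(t)\le\Theta^*-\delta',\qquad \limsup_{t\to\infty}\Theta(t)\ge\Theta^*+\delta'.$$

*(b) Suppose that $\Lambda<0$ and (S) holds. On a degree-based network, $I(t)\to I^*$ almost surely from every nonzero initial state.*

*(c) For every $\alpha>a(z)/\gamma$, there is a gamma law with mean age $\alpha$ and $\Lambda>0$. It has a bounded density and satisfies (S).*

*Proof.* Here $c_i=z$ and $P=W$. Suppose that at a broadcast $y_i=1+Y$ for all $i$, with $Y\neq0$ small. By (H), $\beta_i=1/(1+Y)$ for all $i$. If the network is degree-based, or if all the $u_i$ are equal, then the common value $y$ of the $y_i$ obeys the closed equation
$$\dot y=-y+\frac{(1+z-zy)\,y}{1+Y}.$$
In the second case the $u_i$ remain equal. Writing $y=1+Y\psi_Y$, we obtain

$$\dot\psi_Y=-\frac{1+Y\psi_Y}{1+Y}\,(1+z\psi_Y),\qquad\psi_Y(0)=1. \tag{16}$$

Thus $Y_k=y(t_k)-1$ satisfies $Y_{k+1}=Y_k\,\psi_{Y_k}(T_{k+1})$ while $Y_k$ is small.

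For small $Y$, the function $\psi_Y$ decreases from $1$ to $-1/z$. It tends pointwise to $\psi_0$ as $Y\to0$. Moreover, $\dot\psi_Y\le-1/4$ while $|\psi_Y|\le1/2$. If $B$ bounds the density of $T$, it follows that
$$\mathbb P(|\psi_Y(T)|\le\epsilon)\le8B\epsilon\qquad\text{for } \epsilon\le1/2.$$
By uniform integrability, $\mathbb E|\psi_Y(T)|^\kappa\to\mathbb E|\psi_0(T)|^\kappa$ as $Y\to0$, for each $|\kappa|\le1/2$.

The limit equals $1$ at $\kappa=0$ and has derivative $\Lambda$ there. So if $\Lambda\ne0$, there are $\kappa$ of the sign opposite to $\Lambda$, $\rho<1$ and $\delta>0$ such that

$$\mathbb E\big[|Y_{k+1}|^\kappa\mid Y_k\big]\le\rho\,|Y_k|^\kappa\qquad\text{whenever } 0<|Y_k|\le\delta. \tag{17}$$

(a) Here $\kappa<0$. If $0<|Y_0|\le\delta$, then (17) gives
$$\mathbb P\big(|Y_j|\le\delta\text{ for all } j\le k\big)\le\rho^k\,(|Y_0|/\delta)^{\kappa}\longrightarrow0.$$
On any network, uniform states arbitrarily close to $I^*$ therefore leave a fixed neighborhood almost surely. Hence (L) fails.

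Now let the network be degree-based. Between broadcasts, $y$ is real analytic in time. If $Y_k\ne0$, only countably many values of $T_{k+1}$ give $Y_{k+1}=0$. So almost surely $Y_k\ne0$ for all $k$.

By the Markov property and the estimate above, $|Y_k|>\delta$ infinitely often. In the notation of Lemma 1, $\max\{\delta_+,\delta_-\}\ge\delta$. That lemma then gives $\min\{\delta_+,\delta_-\}\ge z\delta$, and we take $\delta'=z\delta\Theta^*$.

(b) Here $\kappa>0$. We repeat the supermartingale and zero–one arguments of Lemma 3, using (17) and $|Y|^\kappa$ in place of $V$. They give $Y_k\to0$ almost surely. Lemma 1 then gives $I(t)\to I^*$.

(c) The gamma law with shape $m\ge1$ and scale $2\alpha/(m+1)$ has mean age $\alpha$. As $m\to\infty$, it concentrates at $2\alpha>2$, and its density tends to zero uniformly on $[0,1]$.

The only zero of $\psi_0$ is simple and lies at $\ln(1+z)/z<1$. So $\ln|\psi_0|$ is integrable on $[0,1]$, and it is bounded and continuous on $[1,\infty)$. Hence $\Lambda\to\ln|\psi_0(2\alpha)|$, which is positive because $\alpha>a(z)$. ∎

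Under (H) with $z\le3/4$, Theorems 2 and 3 identify $a(z)/\gamma$ as the critical mean age on every undirected network. Below it, every gap law satisfying (S) gives global convergence. Above it, some such law makes the equilibrium unstable. The threshold stays close to one infectious period unless the disease is very common:

| Equilibrium prevalence | $\to0$ | $10\%$ | $20\%$ | $40\%$ |
|---|---|---|---|---|
| Critical value of $\gamma\alpha$ | $1$ | $1.004$ | $1.022$ | $1.207$ |

The waves in Theorem 3 arise with truthful reports and fixed preferences. When (S) holds, Lemma 2 shows that the epidemic comes arbitrarily close to equilibrium infinitely often, and Theorem 3 shows that it is driven away each time.

### 5.2 Poisson broadcasts

Exponential gaps of rate $\tau$, as assumed in [1], have $\alpha=1/\tau$ and satisfy (S). For them we can drop the symmetry of the network. We can also locate the transition exactly in the degree-based model.

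**Theorem 4.** *Let the broadcasts form a Poisson process of rate $\tau$.*

*(a) If $\tau\ge\gamma$, then on every network, directed or not, $I(t)$ converges to $I^*$ almost surely and exponentially fast from every nonzero initial state.*

*(b) Assume (H) on a degree-based network. There is a number $\tau_c(z)>0$, depending only on $z$, such that $\tau>\gamma\tau_c(z)$ gives almost sure convergence and $\tau<\gamma\tau_c(z)$ gives the waves of Theorem 3(a). As $z\to0$, $\tau_c(z)$ tends to the positive zero $0.3725\ldots$ of the exponential integral $\operatorname{Ei}$.*

*Proof.* (a) Let $\pi$ be the stationary distribution of $P$, and use the inner product weighted by $\pi$. By Jensen's inequality, $|Px|\le|x|$. Put $M=\operatorname{diag}(\mu_i)$ and $V(X)=\langle X,MX\rangle$.

Write $x=x^L$, $v=Px$ and $g=Dv(0)$. Then (9) reads $\dot x+Mx=v-g$, so
$$\mathbb E\,V(x(T))-V(X)=\int_0^\infty e^{-\tau t}\left(|v-g|^2-|\dot x|^2-|Mx|^2\right)dt.$$
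We have $\langle g,v(0)\rangle\ge|g|^2$. Integration by parts gives $\int_0^\infty e^{-\tau t}(v-v(0))\,dt=\tau^{-1}\int_0^\infty e^{-\tau t}\dot v\,dt$. Therefore

$$\begin{aligned}\int_0^\infty e^{-\tau t}|v-g|^2dt&\le\int_0^\infty e^{-\tau t}\Big(|v|^2-|g|^2-\frac2\tau\langle g,\dot v\rangle\Big)dt\\&\le\int_0^\infty e^{-\tau t}\big(|v|^2+\tau^{-2}|\dot v|^2\big)\,dt.\end{aligned}$$

Now $|v|\le|x|$, $|\dot v|\le|\dot x|$ and $\tau\ge1$. Hence
$$\mathbb E\,V(x(T))-V(X)\le-2c_{\min}\int_0^\infty e^{-\tau t}|x|^2dt.$$
Since $|\dot x|\le C|X|$ uniformly in $t$ and $D$, the integral is at least a fixed positive multiple of $|X|^2$. Thus (10) holds, and Lemma 3 applies.

(b) The function $\ln|\psi_0(t)|$ is negative for $0<t<2a(z)$ and positive afterwards. Hence
$$\tau^{-1}e^{2a(z)\tau}\Lambda=\int_0^\infty e^{\tau(2a(z)-t)}\ln|\psi_0(t)|\,dt$$
decreases strictly from $+\infty$ to $-\infty$ as $\tau$ runs over $(0,\infty)$. Let $\tau_c(z)$ be its zero, and apply Theorem 3.

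As $z\to0$, we have $\psi_0(t)\to1-t$. Also $|\psi_0(t)|\le1+2t$, and $|\dot\psi_0|\ge1/2$ while $|\psi_0|\le1/2$. These bounds give uniform integrability, so
$$\Lambda\longrightarrow\int_0^\infty\tau e^{-\tau t}\ln|1-t|\,dt=\mathrm{p.v.}\!\int_0^\infty\frac{e^{-\tau t}}{t-1}\,dt=-e^{-\tau}\operatorname{Ei}(\tau).$$
The limit changes sign only at the positive zero of $\operatorname{Ei}$, so $\tau_c(z)$ converges to that zero. ∎

In this setting, and at low prevalence, Poisson broadcasts sustain waves once their mean spacing exceeds about $2.68$ infectious periods. A particular gap law can thus tolerate a mean age well above the worst-case threshold.

## 6 Conclusion

We have analyzed the herd behavior game of [1] with its broadcasts treated as common random events. On every undirected network, and for every gap law satisfying (S), a mean age of at most one infectious period guarantees almost sure convergence to the endemic equilibrium. No larger constant does. For best responses with $z\le3/4$, the worst-case threshold is exactly $a(z)/\gamma$. Beyond it, the timing of truthful reports can by itself sustain waves.

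Several questions remain open. For $3/4<z<1$, our results place the worst-case threshold only between $a(3/4)/\gamma$ and $a(z)/\gamma$, and at $z=1$ they give only the lower bound. Without (S), Theorem 2 gives only local stability. With (S), its proof gives no useful bound on the length of the transient. Finally, we have not treated finite strategy sets, players who ignore some broadcasts, or a sharp condition that combines random gaps with reporting lags.
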